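# How Strong Must Instruments Be in Endogenous Sequential Treatment Regimes?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far support conditions can be relaxed in the sequential threshold-crossing model of Picchetti (2023), with $T$ periods and a final outcome in $[0,1]$. Suppose that each period's selection shock is independent of the past and that choices do not respond to past outcomes. Given any caps on the probabilities of the treatment sequences conditional on the instruments, I find the narrowest possible identified set for each mean potential outcome, and one design that attains all of them. If the caps sum to $\kappa$, the best average width over the $2^T$ sequences tends to $1/\kappa$ as $T$ grows. Under equal caps, serial dependence in the shocks can at most halve this limit. When the shocks are independent and choices may respond to finite-valued past outcomes, the infimum of the instrument strength needed to point identify all means falls from $2^T$ to $4$, for every $T\ge2$. Strength is then measured on treatments and intermediate outcomes jointly.

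## 1 Introduction

Instruments reveal the effect of a treatment only for individuals whom they can bring into it. With a binary treatment, threshold-crossing selection and an outcome in $[0,1]$, the identified set for the treated mean has width $1-q$, where $q$ is the largest propensity score (Heckman and Vytlacil, 2001). For treatment sequences this formula is discouraging, since the share of individuals who complete a given sequence typically falls geometrically with the horizon.

Picchetti (2023) proposes to identify average treatment effects (ATEs) of sequences by integrating dynamic marginal treatment effects (MTEs). His aim is to relax the rank similarity and support assumptions of Han (2021). This paper asks how much can be learned in his model when no instrument value makes any sequence likely.

The closest general result is due to Bai et al. (2024). With finite supports and multivalued treatments, they show that the width remains $1-q$ under generalized monotonicity, which requires one instrument value to be everyone's best encouragement toward a given treatment. They also show that models violating this condition can have more identifying power. Lee and Salanié (2018) identify MTEs in models with several thresholds and bound the ATE when the thresholds have limited range. Han (2024) computes sharp bounds for dynamic regimes by linear programming, and Heckman and Navarro (2007) obtain point identification from large support. These papers take the first stage as given. Chavez (2026) optimizes over the first stage for a single binary treatment. To my knowledge, the best attainable width in a sequential model has not been determined.

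Picchetti's thresholds depend on the whole history of instruments, so generalized monotonicity can fail. I first find exactly how much this is worth when selection shocks are independent of the past and choices do not respond to past outcomes. With a cap $q$ on one sequence, the best width is the probability that a Poisson variable with mean $\log(1/q)$ is at least $T$. With every sequence capped at $\kappa2^{-T}$, one design identifies all $2^T$ means to within $1/\kappa$, whereas generalized monotonicity would leave widths of at least $1-\kappa2^{-T}$. Up to a term exponentially small in $T$, no design whose caps sum to $\kappa$ does better on average.

I then remove each of the two restrictions. Under equal caps and arbitrary serial dependence, the average width is asymptotically at least $1/(2\kappa)$, and an example with known dependence achieves $1/(2\kappa-1)$. Responses to past outcomes matter much more. With independent shocks and binary intermediate outcomes, there is a design that point identifies every dynamic MTE although its strength is at most $16$ at every horizon. Without such responses, strength $2^T$ is necessary.

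**Organization of the paper:** Section 2 sets out the framework and Section 3 states the results. Section 4 interprets the designs, Section 5 evaluates the bounds numerically, and Section 6 concludes. Proofs are in the Appendix.

## 2 Framework

There are $T$ periods. For a variable $R_t$, write $\mathbf R^t=(R_1,\dots,R_t)$ and $\mathbf R=\mathbf R^T$. Covariates are suppressed. Potential outcomes are $Y_t(\mathbf d^t)$ for $\mathbf d^t\in\{0,1\}^t$, and throughout $Y_T(\mathbf d)\in[0,1]$. Treatment follows

$$D_t=\mathbf 1\{\pi_t(\mathbf Y^{t-1},\mathbf D^{t-1},\mathbf Z^t)\ge V_t\},\qquad \pi_t\in[0,1].$$

A *design* consists of the thresholds $\pi_t$ and the set of instrument values. A *structure* adds the joint law of $\mathbf V$ and the potential outcomes.

**Assumption NA:** $Y_t=Y_t(\mathbf D^t)$ for all $t$.

**Assumption SX:** $\mathbf Z$ is independent of the collection formed by $\mathbf V$ and all potential outcomes.

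**Assumption U:** $V_t$ is uniform on $[0,1]$ and independent of the collection formed by $\mathbf V^{t-1}$ and the potential outcomes of periods before $t$.

Assumptions NA and SX are maintained throughout. Picchetti normalizes $V_t$ to be uniform given the observed history, integrates MTEs against Lebesgue measure on the cube, and simulates independent shocks. Assumption U makes that independence explicit. It is more than a normalization, and Section 3.3 drops it.

He considers two choice models. In the simpler one, individuals do not learn from their outcomes.

**Assumption NL:** $\pi_t$ does not depend on $\mathbf Y^{t-1}$.

The data are the laws $P_{\mathbf z}$ of $(\mathbf Y,\mathbf D)$ given $\mathbf Z=\mathbf z$. In every design that I construct, the instruments take countably many values, each with positive probability.

Let $W(\mathbf d)$ be the width of the identified set for $\mathbb E[Y_T(\mathbf d)]$, taken over all structures that satisfy NA, SX and U and generate the data. The marginal treatment response (MTR) is $\mathbb E[Y_T(\mathbf d)\mid\mathbf V=\mathbf v]$, and an MTE is a difference of two MTRs.

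I measure the strength of the instruments by

$$K=\sum_{\mathbf d}\sup_{\mathbf z}P_{\mathbf z}(\mathbf D=\mathbf d).$$

Irrelevant instruments give $K=1$, and perfect compliance gives $K=2^T$. For $T=1$, $K-1$ is the range of the propensity score. In information theory, $\log K$ is the maximal leakage from $\mathbf Z$ to $\mathbf D$ (Issa, Wagner and Kamath, 2020).

Finally, put $u^{(1)}=u$ and $u^{(0)}=1-u$. For a given sequence $\mathbf d$, let $\xi_t=V_t^{(d_t)}$ be the resistance to its $t$-th step. Under NL, an individual who follows $\mathbf d$ at $\mathbf z$ has $\boldsymbol\xi$ in the box $[\mathbf 0,\mathbf a(\mathbf z)]$, whose corner has coordinates

$$a_t(\mathbf z)=\pi_t(\mathbf d^{t-1},\mathbf z^t)^{(d_t)}.$$

The converse holds almost surely.

## 3 Identification

### 3.1 Two-period toy model

Let $T=2$, assume U and NL, and suppose that at most half of the population follows $(1,1)$ at any instrument value. Every box then has area at most $1/2$. Individuals with $V_1V_2>1/2$ belong to no box, so

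$$W(1,1)\ge \Pr(V_1V_2>1/2)=\frac{1-\log 2}{2}\approx0.153 .$$

Now set $\pi_1=z_1$ and, after $D_1=1$, set $\pi_2=\min\{z_2,1/(2z_1)\}$. As $\mathbf z$ ranges over a dense subset of the unit square, the boxes fill the region under the hyperbola $v_1v_2=1/2$. Differencing their corners identifies the mean outcome on that region, so the bound is attained.

The mirror image of this rule after $D_1=0$ does the same for $(0,0)$. The identified set for the ATE of $(1,1)$ against $(0,0)$ then has width $1-\log2\approx0.307$. Under generalized monotonicity, the same compliance rates would give width $1$.

### 3.2 Main Identification Result

Fix caps $q(\mathbf d)>0$ with $\sum_{\mathbf d}q(\mathbf d)\ge1$. A design *respects the caps* if $P_{\mathbf z}(\mathbf D=\mathbf d)\le q(\mathbf d)$ for all $\mathbf z$ and $\mathbf d$. Let $Q(\mathbf d^t)$ be the sum of the caps over all sequences that begin with $\mathbf d^t$. For each $\mathbf d$, define

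$$r_0=1,\qquad r_t=\max\{r_{t-1}\xi_t,\ r_{t-1}-Q(\mathbf d^{t-1},1-d_t)\},\qquad w_q(\mathbf d)=\Pr\big(r_T>q(\mathbf d)\big). \tag{1}$$

The number $r_t$ is the smallest share of the population that must follow $\mathbf d^t$ if an individual with resistance $\boldsymbol\xi$ does. The first term counts those with lower resistance. The second counts those for whom the other branch has no room.

The *capacity design* has independent instruments $Z_t$, each taking every rational value in $[0,1]$. With $p=P_{\mathbf z}(\mathbf D^{t-1}=\mathbf d^{t-1})$, its threshold $\pi_t(\mathbf d^{t-1},\mathbf z^t)$ is the point closest to $z_t$ in

$$[0,1]\cap\Big[1-\frac{Q(\mathbf d^{t-1},0)}{p},\ \frac{Q(\mathbf d^{t-1},1)}{p}\Big]. \tag{2}$$

For $p=0$ the interval is $[0,1]$. The definition is recursive, since $p$ depends only on $\mathbf z^{t-1}$ and $\mathbf d^{t-1}$.

**Theorem 1.** *Suppose U and NL hold.*

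*(i) Every structure that respects the caps has $W(\mathbf d)\ge w_q(\mathbf d)$ for all $\mathbf d$.*

*(ii) The capacity design respects the caps. Under it, whatever the potential outcomes, the identified set for $(\mathbb E[Y_T(\mathbf d)])_{\mathbf d}$ is a product of intervals of lengths $w_q(\mathbf d)$.*

One design is therefore optimal for all sequences at once. The proof also shows that the smallest width for the ATE between two distinct sequences is $w_q(\mathbf d)+w_q(\mathbf d')$.

**Corollary 1.** *Suppose U and NL hold and $\sup_{\mathbf z}P_{\mathbf z}(\mathbf D=\mathbf d)\le q$, where $0<q\le1$. Then*

$$W(\mathbf d)\ \ge\ 1-q\sum_{k=0}^{T-1}\frac{(\log(1/q))^k}{k!}. \tag{3}$$

*Equality is attainable, and it is attainable simultaneously for any two sequences that differ before period $T$.*

For $T=1$ this is the Heckman–Vytlacil width. The bound is positive whenever $q<1$. Under NL, then, Picchetti's identification of the ATE from continuous instruments requires the probability of each of the two sequences to approach one, and point identification of all means requires $K=2^T$. Approximate identification needs far less.

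**Theorem 2.** *Suppose U and NL hold, and let $\kappa\ge1$.*

*(i) Every structure with $K\le\kappa$ satisfies*

$$2^{-T}\sum_{\mathbf d}W(\mathbf d)\ \ge\ \frac1\kappa-\frac{(8/9)^{T/2}}{\sqrt\kappa}.$$

*(ii) The capacity design with equal caps $\kappa2^{-T}$ has $K\le\kappa$ and $W(\mathbf d)\le1/\kappa$ for every $\mathbf d$.*

At long horizons, strength $1/\varepsilon$ is thus both necessary and sufficient for the best design to identify all means to within $\varepsilon$.

The capacity design uses infinitely many instrument values. A fixed finite number per period also gives widths that are small uniformly in $T$ when $\kappa$ is large, but binary and ternary instruments do not.

**Proposition 1.** *Suppose U and NL hold, and take equal caps $\kappa2^{-T}$ with $\kappa\ge2$.*

*(i) For each even $m\ge6$, some design with $m+1$ instrument values per period respects the caps and has $W(\mathbf d)\le(2/\kappa)^{\gamma_m}$ for all $\mathbf d$. Here $\gamma_m>0$ depends only on $m$, and $\gamma_m\to1$ as $m\to\infty$.*

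*(ii) For fixed $\kappa$, $W(\mathbf d)\to1$ as $T\to\infty$, uniformly over $\mathbf d$ and over structures that respect the caps and have at most three instrument values per period.*

### 3.3 Serially dependent shocks

Now let $\mathbf V$ have any law $\mu$ with uniform marginals. Let $W^*(\mathbf d)$ be the width when the researcher knows both $\mu$ and the thresholds. A lower bound on $W^*$ also applies to a researcher who knows less.

**Theorem 3.** *Suppose NL holds, drop U, and take equal caps $\kappa2^{-T}$ with $\kappa\ge1$.*

*(i) For every $\mu$, every structure that respects the caps satisfies*

$$2^{-T}\sum_{\mathbf d}W^*(\mathbf d)\ \ge\ \frac1{2\kappa}\left[1-4\left(\frac{\log(e\kappa)}{T}\right)^{1/4}\right].$$

*(ii) For every $T$, there are a law $\mu$ and a design that respects the caps for which this average is at most $1/(2\kappa-1)$, whatever the potential outcomes.*

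The order $1/\kappa$ therefore does not depend on independence, and the constant $1/2$ in (i) is best possible for large $\kappa$.

### 3.4 Learning from past outcomes

Without NL, instruments can be strong conditional on past outcomes while $K$ is small. To count that strength, suppose the potential outcomes before period $T$ are finite-valued and define

$$K^+=\sum_{\mathbf d,\,\mathbf y}\sup_{\mathbf z}P_{\mathbf z}(\mathbf D=\mathbf d,\ \mathbf Y^{T-1}=\mathbf y)\ \ge\ K.$$

Under U and NL, the least $K^+$ that point identifies all means is $2^T$. It is necessary by Corollary 1, and perfect compliance with constant intermediate outcomes attains it.

**Theorem 4.** *Suppose U holds, $T\ge2$, and the potential outcomes before period $T$ are finite-valued.*

*(i) If all $2^T$ means are point identified, then $K^+\ge4$.*

*(ii) For every integer $M\ge2$, there are a design and intermediate outcomes with at most $M$ values each such that*

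$$K^+\le\min\{16,\ 4+64/M^2\}$$

*and, whatever the final potential outcomes, every MTR is identified almost everywhere on $[0,1]^T$. All ATEs are then point identified.*

Picchetti leaves the choice between his two specifications to the applied researcher. Theorem 4 shows that their minimal instrument requirements differ exponentially.

## 4 Motivating Examples

The capacity design describes a rationed program. Individuals are randomized to sites, and each site can place a share $q(\mathbf d)$ of its cohort on sequence $\mathbf d$. In each period the site draws a target admission rate $z_t$, and departs from it only as far as the remaining capacity requires. A site that was selective early can be generous later, so different sites bring different people into the same small sequence.

This dependence on earlier instruments is the source of the gain. Suppose instead that thresholds depend only on $(\mathbf D^{t-1},Z_t)$ and that the instruments have finite product support, as with separately run lotteries. One instrument value then maximizes every coordinate of $\mathbf a(\mathbf z)$, so generalized monotonicity holds.

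In the design of Theorem 4, intermediate outcomes work like successive tests that reveal an index of early resistance with increasing precision. Later instruments act only on individuals whose index is close to the value at their site's admission margin. Each site moves few people, but everyone is near the margin at some site.

These designs are best cases. They show what the model permits, and a given application may fall well short of them.

## 5 Numerical Illustration

Table 1 evaluates (3). The column $T=1$ is also the width at every horizon under generalized monotonicity.

**Table 1: Smallest width for one sequence under U and NL**

| Cap $q$ | $T=1$ | $T=2$ | $T=3$ | $T=5$ | $T=10$ |
|---|---|---|---|---|---|
| 0.50 | 0.500 | 0.153 | 0.033 | 0.001 | 0.000 |
| 0.10 | 0.900 | 0.670 | 0.405 | 0.084 | 0.000 |
| 0.01 | 0.990 | 0.944 | 0.838 | 0.488 | 0.020 |

*Note:* Entries are rounded to three decimals. All are strictly positive.

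With ten periods, a sequence followed by at most one percent of individuals at any instrument value can have its mean identified to within $0.02$.

## 6 Conclusion

With independent shocks and no learning from outcomes, Theorem 1 gives the exact limit to relaxing support conditions in this model. Point identification requires compliance to approach one, while an average width near $1/\kappa$ is the best available at strength $\kappa$ and long horizons. Under equal caps, serial dependence improves that limit by at most a factor of two. Learning from outcomes permits point identification at bounded strength.

Two questions remain open. Proposition 1 does not cover four, five or six instrument values per period. The results also concern identification only, and I have not determined the sample sizes that these designs require.

## Appendix

### Preliminary facts

The following facts are standard. Part (a) is the argument of Manski (1990). Part (c) is a finite-difference form of the mixed derivatives in Lee and Salanié (2018) and Picchetti (2023), and uses what Goff (2024) calls binary combinations. For a fixed $\mathbf d$, write

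$$G(\mathbf a)=\mathbb E[Y_T(\mathbf d)\mathbf 1\{\boldsymbol\xi\le\mathbf a\}].$$

**Lemma 1.**

*(a) Let $N$ be an event determined by $\mathbf V$ and the potential outcomes before period $T$. If no individual in $N$ follows $\mathbf d$ at any instrument value, the width for $\mathbf d$ is at least $\Pr(N)$.*

*(b) Under U, all structures that generate the same data may be taken to have the same thresholds. If the true structure satisfies NL, then $G(\mathbf a(\mathbf z))$ is identified for every $\mathbf z$.*

*(c) Suppose $G$ is identified on a set $F$ that is closed under coordinatewise minima. If $A_0$ is a countable union of boxes $[\mathbf 0,\mathbf a]$ with $\mathbf a\in F$, then $\mathbb E[Y_T(\mathbf d)\mathbf 1\{\boldsymbol\xi\in A_0\}]$ is identified.*

*Proof.* (a) Replace $Y_T(\mathbf d)$ on $N$ by any constant in $[0,1]$. The data, the thresholds, the law of $\mathbf V$ and the assumptions are preserved. This can be done separately for each $\mathbf d$.

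(b) By SX and U, $\pi_t=P_{\mathbf z}(D_t=1\mid\mathbf Y^{t-1},\mathbf D^{t-1})$ almost surely. The thresholds of two such structures thus agree on almost every realized history. By induction on $t$, substituting one set for the other leaves the treatments at each $\mathbf z$ almost surely unchanged. Under NL, $G(\mathbf a(\mathbf z))=\mathbb E[Y_T\mathbf 1\{\mathbf D=\mathbf d\}\mid\mathbf Z=\mathbf z]$.

(c) An intersection of such boxes is the box of the minimum of their corners. Inclusion–exclusion handles finite unions, and monotone convergence handles countable ones. ∎

### Proof of Theorem 1

Fix $\mathbf d$. Put $Q_t=Q(\mathbf d^t)$ and $Q'_t=Q(\mathbf d^{t-1},1-d_t)$, so that $Q_t+Q_t'=Q_{t-1}$. Let $r_t(\mathbf u)$ be the recursion (1) at $\boldsymbol\xi=\mathbf u$, and define

$$A=\{\mathbf u\in[0,1]^T:r_T(\mathbf u)\le q(\mathbf d)\},$$

$$F=\{\mathbf a\in[0,1]^T:\ a_1\cdots a_t\le Q_t\ \text{ and }\ a_1\cdots a_{t-1}(1-a_t)\le Q'_t\ \text{ for all }t\}.$$

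*Part (i).* The two products defining $F$ are the probabilities of the histories $\mathbf d^t$ and $(\mathbf d^{t-1},1-d_t)$. Hence $\mathbf a(\mathbf z)\in F$ in any design that respects the caps.

Let $\mathbf u\le\mathbf a\in F$ and $p_t=a_1\cdots a_t$. Then $p_t\ge p_{t-1}u_t$ and $p_t\ge p_{t-1}-Q_t'$. By induction $p_t\ge r_t(\mathbf u)$, so $r_T(\mathbf u)\le p_T\le q(\mathbf d)$. Every box with a corner in $F$ thus lies in $A$. Apply Lemma 1(a) with $N=\{\boldsymbol\xi\notin A\}$.

*Part (ii).* If $p\le Q(\mathbf d^{t-1})$, the interval (2) is nonempty, and any threshold in it keeps both continuations within their summed caps. This condition holds at $t=1$, so by induction the design respects the caps.

The endpoints of (2) are continuous in $p\in[0,1]$, because the caps are positive. The design therefore defines a continuous map $\mathbf z\mapsto\mathbf a(\mathbf z)$ from $[0,1]^T$ into $F$. The map is onto, since $\mathbf a\in F$ is the image of $z_t=a_t^{(d_t)}$. The corners at rational $\mathbf z$ thus form a countable dense subset $F_0$ of $F$. As $G$ is continuous, Lemma 1(b) identifies it on all of $F$.

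The set $F$ is closed under minima. Indeed, let $\mathbf c=\mathbf a\wedge\mathbf b$ with $\mathbf a,\mathbf b\in F$, and suppose that $c_t=a_t$. Both period-$t$ products for $\mathbf c$ are then at most those for $\mathbf a$. Lemma 1(c) therefore applies to $A_0=\bigcup_{\mathbf a\in F_0}[\mathbf 0,\mathbf a]\subseteq A$.

It remains to show that $A\setminus A_0$ is null. Take $\mathbf u\in A$ with positive coordinates, and set $a_t=r_t(\mathbf u)/r_{t-1}(\mathbf u)\in[u_t,1]$. By (1), $r_{t-1}-r_t\le Q_t'$. Backward induction from $r_T\le Q_T$ then gives $r_t\le Q_t$ for all $t$. Hence $\mathbf a\in F$.

For $0<\lambda<1$, the point $\lambda\mathbf u$ is strictly below $\mathbf a$ in every coordinate, so it lies in $A_0$ by density. Thus $\operatorname{vol}(A_0)\ge\lambda^T\operatorname{vol}(A)$. Let $\lambda\uparrow1$.

The quantity $b=\mathbb E[Y_T(\mathbf d)\mathbf 1\{\boldsymbol\xi\in A\}]$ is therefore identified, and the mean lies in $[b,b+w_q(\mathbf d)]$. The replacement in Lemma 1(a) attains every point of this interval, separately for each $\mathbf d$. ∎

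### Proof of Corollary 1

Give cap $q$ to $\mathbf d$ and cap $1$ to every other sequence. Then $Q_t'\ge1$ for all $t$, so $r_T=\xi_1\cdots\xi_T$. The variables $-\log\xi_t$ are independent standard exponentials. The probability that their sum is below $\log(1/q)$ is the right side of (3).

Suppose that $\mathbf d'$ also has cap $q$ and differs from $\mathbf d$ before period $T$. Every branch leaving either path still contains a sequence with cap $1$, so the same calculation applies to both. ∎

### Proof of Theorem 2

Part (ii) is trivial for $\kappa=1$. For (i), choose positive caps that the structure respects and whose total is slightly above $\kappa$, and let the total decrease to $\kappa$. By Theorem 1, it therefore suffices to bound $w_q$ for caps with total $\kappa>1$.

*Step 1: a martingale.* Let $x_t=\min\{1,r_t/Q_t\}$, so that $x_0=1/\kappa$. With $\alpha=Q_t/Q_{t-1}\in(0,1)$, recursion (1) becomes

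$$x_t=X_\alpha(x_{t-1},\xi_t),\qquad X_\alpha(x,u)=\min\Big\{1,\ \frac{\max\{xu,\ x-1+\alpha\}}{\alpha}\Big\}.$$

The state $1$ is absorbing. It is first reached when $x_{t-1}\xi_t\ge\alpha$, almost surely with strict inequality. Then $r_t>Q_t$, and this strict inequality persists. Hence $w_q(\mathbf d)=\Pr(x_T=1)$.

The number $\alpha X_\alpha(x,u)$ is the projection of $xu$ onto $[x-1+\alpha,\alpha]$. Reflecting this interval about $x/2$ gives

$$\alpha X_\alpha(x,u)+(1-\alpha)X_{1-\alpha}(x,1-u)=x. \tag{4}$$

With equal caps, $\alpha=1/2$ in every period, and (4) makes $x_t$ a martingale. Thus $w_q(\mathbf d)\le\mathbb E[x_T]=1/\kappa$, which proves (ii).

*Step 2: comparison with equal caps.* Fix $0<x<1$, and write $X_\alpha=X_\alpha(x,\xi)$ with $\xi$ uniform. Let $\varphi$ be nondecreasing and convex on $[0,1]$, possibly with an upward jump at $1$. I claim that

$$\tfrac12\mathbb E\varphi(X_\alpha)+\tfrac12\mathbb E\varphi(X_{1-\alpha})\ \ge\ \mathbb E\varphi(X_{1/2}). \tag{5}$$

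Put $l_\alpha=1-(1-x)/\alpha$. For $0\le s<1$, the function $S_\alpha(s)=\Pr(X_\alpha>s)$ equals $1$ if $s<l_\alpha$, and equals $(1-\alpha s/x)_+$ otherwise. Define

$$\Delta=\tfrac12(S_\alpha+S_{1-\alpha})-S_{1/2}.$$

For $s<2x-1$ we have $S_{1/2}(s)=1$, so $\Delta(s)\le0$. For $s\ge2x-1$, convexity of $\alpha\mapsto(1-\alpha s/x)_+$ gives $\Delta(s)\ge0$.

Next, $\int_0^1\Delta\ge0$. This is immediate if $x\le1/2$. If $x>1/2$, assume without loss of generality that $\alpha\le1/2$. Integrating $1-S_\alpha$ gives

$$2x(1-\mathbb EX_\alpha)=\begin{cases}\alpha,&\alpha\le1-x,\\ 2(1-x)-(1-x)^2/\alpha,&1-x\le\alpha\le1/2.\end{cases}$$

The right side increases with $\alpha$, so $\mathbb EX_\alpha\ge\mathbb EX_{1/2}=x$. By (4), the average of $\mathbb EX_\alpha$ and $\mathbb EX_{1-\alpha}$ with weights $(\alpha,1-\alpha)$ is $x$. Equal weights put at least as much weight on the larger term, so $\int_0^1\Delta\ge0$.

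Let $J\ge0$ be the jump of $\varphi$ at $1$, let $\varphi'$ be its right derivative, and put $s_0=(2x-1)_+$. The left side of (5) minus the right side equals

$$\int_0^1\varphi'\Delta+J\Delta(1^-)\ \ge\ \varphi'(s_0)\int_0^1\Delta\ \ge\ 0 .$$

*Step 3: a potential function.* Let $\theta=\sqrt{8/9}$ and $g(x)=\sqrt x\,\mathbf 1\{x<1\}$. If $x\le1/2$, then $X_{1/2}=2x\xi$ and $\mathbb Eg(X_{1/2})=\theta\sqrt x$. If $1/2<x<1$, then

$$\mathbb Eg(X_{1/2})=\frac{2+s_0^{3/2}}{3(1+s_0)}\le\frac23\sqrt{1+s_0}=\theta\sqrt x .$$

Define $\varphi_k(x)=(x-\theta^kg(x))_+$. Each $\varphi_k$ is nondecreasing and convex, with $\varphi_k(1)=1$, and $\varphi_0(x)=\mathbf 1\{x=1\}$. The bound on $\mathbb Eg(X_{1/2})$ and the identity $\mathbb EX_{1/2}=x$ give

$$\mathbb E\varphi_k(X_{1/2})\ge\varphi_{k+1}(x). \tag{6}$$

Now draw $\mathbf d$ uniformly and independently of $\mathbf V$. Given $(\mathbf d^{t-1},\boldsymbol\xi^{t-1})$, the two values of $d_t$ give shares $\alpha$ and $1-\alpha$ with equal probability, and $\xi_t$ is uniform in either case. By (5) and (6), $\mathbb E\varphi_{T-t}(x_t)$ is nondecreasing in $t$. Therefore

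$$2^{-T}\sum_{\mathbf d}w_q(\mathbf d)=\mathbb E\varphi_0(x_T)\ge\varphi_T(1/\kappa)\ge\frac1\kappa-\frac{\theta^T}{\sqrt\kappa}.\qquad∎$$

### Proof of Proposition 1

*Part (i).* Let the instruments range over $\Gamma^T$, where $\Gamma=\{0,1/m,\dots,1\}$. Set $\pi_t=z_t$ if $z_t$ lies in (2), and $\pi_t=1/2$ otherwise. With equal caps, $1/2$ always lies in (2), so the caps are respected. The set of corners is $F\cap\Gamma^T$, which is closed under minima.

Let $\hat\xi_t=\lceil m\xi_t\rceil/m$. By Lemma 1(b) and (c), $W(\mathbf d)\le\Pr(\hat{\boldsymbol\xi}\notin F)$. If $\prod_{s<t}(2\hat\xi_s)\le\kappa/2$ for all $t\le T$, then $\prod_{s<t}\hat\xi_s\le\kappa2^{-t}$ for all such $t$, and so $\hat{\boldsymbol\xi}\in F$.

We have $m\,\mathbb E\log(2\hat\xi_t)=\log(2^mm!/m^m)$. The ratio $2^mm!/m^m$ equals $46080/46656<1$ at $m=6$. It decreases thereafter, since successive values differ by the factor $2(1+1/m)^{-m}<1$. Hence some $\gamma_m\in(0,1)$ satisfies $\mathbb E(2\hat\xi_t)^{\gamma_m}\le1$.

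The products $\prod_{s\le t}(2\hat\xi_s)^{\gamma_m}$ form a nonnegative supermartingale. Its maximal inequality gives the bound $(2/\kappa)^{\gamma_m}$. For each $\gamma\in(0,1)$, we have $\mathbb E(2\hat\xi_t)^\gamma\to2^\gamma/(1+\gamma)<1$ as $m\to\infty$, so we may take $\gamma_m\to1$.

*Part (ii).* The integral of $(u_1\cdots u_T)^2$ over a box $[\mathbf 0,\mathbf a]$ of volume $p$ is $p^33^{-T}$. There are at most $3^T$ boxes, each of volume at most $\kappa2^{-T}$. The integral over their union $A_0$ is thus at most $\kappa^38^{-T}$. By Markov's inequality,

$$\Pr(\boldsymbol\xi\in A_0)\le\Pr(\xi_1\cdots\xi_T<e^{-1.03T})+\kappa^3(e^{2.06}/8)^T.$$

The first term vanishes by the law of large numbers, and the second because $\log8>2.06$. Apply Lemma 1(a). ∎

### Proof of Theorem 3

*Part (i).* Put $Q_t=\kappa2^{-t}$.

*Step 1: a partition for each individual.* Fix $\mathbf v$, and split the cube recursively, starting from the whole cube at depth $0$. Let $B$ be a cell at depth $t-1$, with $\mu(B)\le2Q_t$. Consider the values $c\in[0,1]$ for which both children

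$$B_1=B\cap\{\mathbf v':v'_t\le c\},\qquad B_0=B\cap\{\mathbf v':v_t'>c\}$$

have mass at most $Q_t$. These values form a nonempty closed interval $I$, because the marginals of $\mu$ have no atoms. Cut at the point $c\in I$ closest to $v_t$.

Call $B_1$ *blocked* if $v_t>c$, and call $B_0$ blocked if $v_t<c$. By continuity, a blocked child has mass exactly $Q_t$. Blocked cells are not split further, and the other cells are split down to depth $T$. All cuts are Borel functions of $\mathbf v$.

If $\mathbf v$ follows $\mathbf d$ at some $\mathbf z$, then no prefix of $\mathbf d$ is blocked. To see this, suppose inductively that the cell $B$ of $\mathbf d^{t-1}$ is contained in the set of individuals who follow $\mathbf d^{t-1}$ at $\mathbf z$. The design's threshold $\pi$ divides that larger set into parts of mass at most $Q_t$, so $\pi\in I$. Hence $c$ lies between $v_t$ and $\pi$. If $d_t=1$, then $v_t\le c\le\pi$. If $d_t=0$, then $\pi\le c\le v_t$. In either case $B_{d_t}$ is unblocked and the containment persists.

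Let $E$ be the set of pairs $(\mathbf v,\mathbf v')$ such that $\mathbf v'$ lies in an unblocked depth-$T$ cell of the partition for $\mathbf v$. Put $\beta=(\mu\otimes\mu)(E)$. A blocked cell at depth $t$ has mass $\kappa2^{-t}$ and rules out a fraction $2^{-t}$ of the sequences. By Lemma 1(a),

$$2^{-T}\sum_{\mathbf d}W^*(\mathbf d)\ge\frac{1-\beta}{\kappa}. \tag{7}$$

*Step 2: a bound on $E$.* Let $s_t=1$ if $v_t'\le v_t$ and $s_t=-1$ otherwise, and set

$$L(\mathbf v,\mathbf v')=\sum_t s_t\,(v_t-\tfrac12).$$

Fix $\mathbf v$. For $(\mathbf v,\mathbf v')\in E$, let $e_t=2d_t-1$, where $\mathbf d$ labels the cell containing $\mathbf v'$. Each sign vector $\mathbf e$ carries mass at most $\kappa2^{-T}$. Hoeffding's inequality for independent signs therefore bounds the mass of $\{\sum_te_t(v_t-\frac12)>s\}$ by $\min\{1,\kappa e^{-2s^2/T}\}$. The integral of this bound over $s>0$ is at most

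$$\sqrt{(T\log\kappa)/2}+\sqrt{\pi T/8}\le\sqrt{T\log(e\kappa)}.$$

The signs $e_t$ and $s_t$ can differ only if $\mathbf v'$ lies in the sibling of a blocked cell at depth $t$. Each such sibling has at most the mass of its blocked cell, and blocked cells are disjoint. The number of differences therefore has integral at most one. Each difference changes the sum by at most one. Integrating over $\mathbf v$ gives

$$\int_E L_+\,d(\mu\otimes\mu)\le\sqrt{T\log(e\kappa)}+1\le2\sqrt{T\log(e\kappa)}. \tag{8}$$

*Step 3: symmetrization.* Let $E^*$ be the set of pairs that belong to $E$ in both orders, and let $\varepsilon$ be its measure. Then $\varepsilon\ge2\beta-1$. Almost everywhere,

$$L(\mathbf v,\mathbf v')+L(\mathbf v',\mathbf v)=\sum_t|v_t-v_t'|.$$

Under $\mu\otimes\mu$, the event $|v_t-v_t'|\le s$ has probability at most $2s$. Thus

$$\int_{E^*}|v_t-v_t'|\,d(\mu\otimes\mu)\ge\int_0^{\varepsilon/2}(\varepsilon-2s)\,ds=\frac{\varepsilon^2}4.$$

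Summing over $t$ and using (8) gives $T\varepsilon^2/4\le4\sqrt{T\log(e\kappa)}$. Hence $2\beta-1\le4(\log(e\kappa)/T)^{1/4}$. Substitute this in (7).

*Part (ii).* The case $\kappa=1$ is trivial, so let $\kappa>1$. Let $V_t=(1+S_tR)/2$, where $R$ is uniform on $[0,1]$ and the $S_t$ are fair signs, all independent. Each $V_t$ is uniform.

Take a rational $\rho\in(0,1)$ and a set $\mathcal S$ of sequences with

$$|\mathcal S|\ge\frac{2^T\rho}{\kappa-1+\rho}. \tag{9}$$

At any treatment history, move the threshold across $[(1-\rho)/2,(1+\rho)/2]$. Among the individuals at that history with $R<\rho$, the treated share moves continuously from $0$ to $1$. Thresholds in this interval can therefore divide the group $R<\rho$ equally among the sequences in $\mathcal S$.

Individuals with $R>\rho$ have $D_t=\mathbf 1\{S_t=-1\}$, so they are divided equally among all sequences. Each sequence thus has probability at most $\rho/|\mathcal S|+(1-\rho)2^{-T}\le\kappa2^{-T}$.

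This gives countably many threshold rules. Consider the set of sequences that an individual follows under none of them. Almost surely, this set violates (9) for every rational $\rho\in(R,1)$, since otherwise the corresponding rule would send the individual into it. It therefore contains at most a fraction $R/(\kappa-1+R)$ of all sequences. By concavity, the mean of this fraction is at most $1/(2\kappa-1)$.

It remains to identify the mean outcomes of the individuals who are reached. For each $\mathbf d$ and each finite family of these rules, add one more rule. Along $\mathbf d$ it uses the coordinatewise minimum of their corners, and at all other histories it uses the threshold $1/2$.

The added rule respects the caps. Its box for $\mathbf d$ lies inside the original boxes. The group that first leaves $\mathbf d$ in period $t$ lies inside the corresponding group for a rule attaining the minimum at $t$, so it has mass at most $\kappa2^{-t}$. Each later period divides this group exactly in half, because each sign is independent of the earlier shocks.

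Let $Z_1$ index all the rules. For each $\mathbf d$, Lemma 1(c) identifies the contribution to the mean from the union of the original boxes. Hence $W^*(\mathbf d)$ is at most the mass outside that union, and averaging over $\mathbf d$ gives the bound. ∎

### Proof of Theorem 4

*Part (i).* Fix $(d_1,y_1,d_2)$ with $b=\Pr(Y_1(d_1)=y_1)>0$. Let $H$ be the distribution function of $\xi_1$ given $Y_1(d_1)=y_1$. It is continuous. By U, the variables $H(\xi_1)$ and $\xi_2$ are independent and uniform given this event. Write $a_1=\pi_1(z_1)^{(d_1)}$ and $a_2=\pi_2(y_1,d_1,\mathbf z^2)^{(d_2)}$. Then

$$P_{\mathbf z}(D_1=d_1,\,Y_1=y_1,\,D_2=d_2)=b\,H(a_1)\,a_2 .$$

Suppose the supremum of this probability over $\mathbf z$ is $b\rho$ with $\rho<1$. The event $\{Y_1(d_1)=y_1,\ H(\xi_1)\xi_2>\rho\}$ has positive probability, and its members never follow $(d_1,d_2)$. By Lemma 1(a), no sequence beginning with $(d_1,d_2)$ has a point identified mean.

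Point identification therefore forces each supremum to equal $b$. These suprema sum to $4$ over $(d_1,y_1,d_2)$. Since a sum of suprema is at least the supremum of the sum, $K^+\ge4$.

*Part (ii): construction.* Let the instruments range over all rational points of $[0,1]^T$. Set $\pi_1=z_1$, $\pi_2=z_2$ and $Y_1=0$. If $T=2$, then $K^+=4$, and the identification step below applies with $I=[0,2]$. Suppose now that $T\ge3$.

For $j\ge1$, divide $[0,2]$ into *level-$j$ intervals* of length $\delta_j=4/(M2^j)$. There are $M$ intervals at level $1$, and each later level halves the previous one.

Let $Y_2(\mathbf d^2)$ be the index of the level-$1$ interval containing $\xi_1+\xi_2$. For $2\le j\le T-2$, let the binary outcome $Y_{j+1}(\mathbf d^{j+1})$ record which half of its level-$(j-1)$ interval contains $\xi_1+\xi_2$. Assumption U holds, and the outcomes before period $j+2$ reveal the level-$j$ interval $I_j$ containing $\xi_1+\xi_2$.

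With $\sigma=z_1^{(d_1)}+z_2^{(d_2)}$, set

$$\pi_{j+2}=\begin{cases}z_{j+2}&\text{if }\sigma\in I_j,\\ 1/2&\text{otherwise,}\end{cases}\qquad j=1,\dots,T-2 .$$

*Strength.* Fix $\mathbf d$ and an outcome history $\mathbf y$, with intervals $I_1\supset\dots\supset I_{T-2}=I$. Given $\mathbf z$, let $j\ge0$ be the number of these intervals that contain $\sigma$. The last $T-2-j$ thresholds equal $1/2$, so

$$P_{\mathbf z}(\mathbf D=\mathbf d,\mathbf Y^{T-1}=\mathbf y)\le2^{-(T-2-j)}\int_I\ell(s)\,ds.$$

Here $\ell(s)$ is the length of $\{u\in[0,z_1^{(d_1)}]:0\le s-u\le z_2^{(d_2)}\}$.

We always have $\ell(s)\le f(s):=\min\{s,2-s\}$. If $j\ge1$, then $s$ and $\sigma$ both lie in $I_j$, so $\ell(s)\le(\sigma-s)_+\le\delta_j$. In all cases $2^j\ell(s)\le\max\{f(s),4/M\}$, which does not depend on $\mathbf z$. Summing over $\mathbf d$ and $\mathbf y$ gives

$$K^+\le4\int_0^2\max\{f(s),4/M\}\,ds=\begin{cases}32/M,&M\le4,\\ 4+64/M^2,&M\ge4.\end{cases}$$

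For $M\ge2$ this is at most $\min\{16,\,4+64/M^2\}$.

*Identification.* Consider any structure that satisfies U and generates the same data. Its intermediate outcomes are not assumed to have the form above. By Lemma 1(b), it may be taken to have the same thresholds.

Fix $\mathbf d$ and $\mathbf y$ as before, and let $C_{\mathbf y}=\{\mathbf a\in[0,1]^T:a_1+a_2\in I\}$. Write $\mathbf Y^{T-1}(\mathbf d)$ for the intermediate potential outcomes along $\mathbf d$. For $h\equiv1$ and for $h(y)=y$, define the finite measure

$$\nu_h(B)=\mathbb E\big[h(Y_T(\mathbf d))\,\mathbf 1\{\boldsymbol\xi\in B,\ \mathbf Y^{T-1}(\mathbf d)=\mathbf y\}\big].$$

For rational $\mathbf a\in C_{\mathbf y}$, take $z_t=a_t^{(d_t)}$. Then $\sigma\in I$, so every threshold along $(\mathbf d,\mathbf y)$ equals $z_t$. It follows that

$$\nu_h([\mathbf 0,\mathbf a])=\mathbb E\big[h(Y_T)\,\mathbf 1\{\mathbf D=\mathbf d,\ \mathbf Y^{T-1}=\mathbf y\}\mid\mathbf Z=\mathbf z\big].$$

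Differencing over corners identifies $\nu_h$ on every rational rectangle inside $C_{\mathbf y}$. The boundary of $C_{\mathbf y}$ is null, so $\nu_h$ is identified on all Borel subsets of $C_{\mathbf y}$.

In the constructed structure, $\nu_1(C_{\mathbf y})=\operatorname{vol}(C_{\mathbf y})$. The same must hold in the competing structure. Since $\boldsymbol\xi$ is uniform there, $\mathbf Y^{T-1}(\mathbf d)=\mathbf y$ almost surely on $\{\boldsymbol\xi\in C_{\mathbf y}\}$.

The choice $h(y)=y$ now identifies $\mathbb E[Y_T(\mathbf d)\mathbf 1\{\boldsymbol\xi\in B\}]$ for every Borel set $B\subseteq C_{\mathbf y}$. The sets $C_{\mathbf y}$ partition the cube, so the MTR is identified almost everywhere. ∎
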